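# Learning the Priority Rule of a Light-Tailed Multiclass M/G/1 Queue at Every Load: Almost Sure Convergence and Three Regret Regimes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A nonpreemptive server handles $m$ Poisson classes of jobs whose arrival rates and service laws are unknown. The service laws have a finite exponential moment and the classes have distinct priority indices. Stability is not assumed. We give a randomised algorithm that converges to the classical priority rule with probability one.

Let $\sigma$ be the load of all classes but the lowest. The expected number of priority errors is finite if $\sigma\le1$ and logarithmic in time if $\sigma>1$. The expected excess waiting cost up to time $t$ is $O(1)$, $\Theta(\sqrt t\ln^2t)$ or $\Theta(t\ln t)$ according as $\sigma<1$, $\sigma=1$ or $\sigma>1$. The growing orders are optimal among non-idling rules whose expected number of errors is subpolynomial in every system. For $\sigma>1$, a second tuning also attains the optimal constants.

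## 1. INTRODUCTION

In a stable single server queue, the mean waiting cost is minimised by ranking the classes by mean service time divided by unit waiting cost [3]. This is the classical, or $c\mu$, rule. A server that does not know the service laws must learn the ranking from the jobs it serves. Under heavy load, a class that is wrongly ranked low may never be served again, so the mistake may go undetected.

Formally, jobs of class $i=1,\dots,m$, where $m\ge2$, arrive at Poisson rate $\lambda_i>0$. Their service times $S_{i,1},S_{i,2},\dots$ have a common law with mean $b_i$. All arrival streams and service times are independent. A waiting job of class $i$ costs a known amount $c_i>0$ per unit time, and $a_i=b_i/c_i$ is the index of the class. The system starts empty.

**(A1)** The arrival rates and service laws are unknown. The laws belong to a known family: either $\mathcal E$, the exponential laws, or $\mathcal G$, all laws on $(0,\infty)$ with a finite exponential moment. The indices are distinct. For the analysis only, we label the classes so that $a_1<\dots<a_m$.

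Varshavskii, Meleshina and Tsetlin [2] studied the learning problem by simulating automata. Meybodi and Lakshmivarahan [1] treated two exponential classes with equal costs and no restriction on the load. Their theorem states that a linear reward-inaction scheme reaches the classical rule with probability at least $1-\varepsilon$ if its step is small enough. With a constant step, that scheme fails with positive probability even in a stationary environment. Conditions under which decreasing steps avoid failure in two-armed bandits are given in [4], [5].

The closest later result is due to Krishnasamy, Arapostathis, Johari and Shakkottai [6]. For a stable discrete-time queue with geometric service, they show that the empirical $c\mu$ rule has bounded regret. Their proof uses the returns of the system to the empty state. Zhong, Birge and Ward [7] obtain logarithmic regret in many-server queues with abandonment, where backlogs do not persist. Lee and Vojnovic [8] learn the holding costs of a fixed batch of jobs. In bandits, free observations are known to turn logarithmic regret into bounded regret [9].

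In this paper we change the update rule of [1] and remove the $\varepsilon$, for any number of classes and any laws allowed by (A1). We then determine the cost of learning at every load. Bounded regret, proved in [6] under stability, remains attainable in our model however heavy the lowest class is. For consistent rules, defined below, it fails exactly when the other classes reach load one. Section 2 states the results, Section 3 proves them, and Section 4 discusses their limits.

## 2. A LEARNING ALGORITHM AND STATEMENT OF PROBLEM

A *rule* selects a waiting class whenever the server is free and some job waits. The oldest job of that class is then served to completion. The choice may use past observations and independent randomisation. As in [1], we assume:

**(A2)** Decisions and updates take no time.

A service start is an *error* if a class of smaller index is waiting, and is *correct* otherwise. Let $n_i(t)$ count the class $i$ starts in $[0,t]$, let $M_i(t)$ count the errors among them, and put $M=\sum_iM_i$. Following [10], call a rule *consistent* if $EM(t)=o(t^y)$ for every $y>0$ in every system satisfying (A1) with the given family and costs.

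A star denotes the classical rule, run on the same arrivals and service times. If $Q_i$ is the number of waiting jobs of class $i$, the *regret* is
$$R(t)=E\int_0^t\sum_ic_i\,[Q_i(s)-Q_i^*(s)]\,ds .$$

### A Trichotomy of Classes

Put $\sigma_j=\sum_{i\le j}\lambda_ib_i$, with $\sigma_0=0$. Define
$$\gamma_i=1,\ \tfrac12,\ 0\quad\text{according as}\quad\sigma_{i-1}<1,\ =1,\ >1 .$$
We shall see that the better classes leave class $i$ service time of order $t^{\gamma_i}$.

For $0\le u<1$, let $g_u(z)=(1-u)e^{uz}$ for the family $\mathcal E$ and $g_u(z)=1-u+uz$ for the family $\mathcal G$. Write $X_{i,r}=S_{i,r}/c_i$. For $j<i$ put
$$K_{ij}=\sup_{0\le u<1}E\ln g_u(X_{i,1}/a_j).$$
This is finite, and it is positive because the derivative at $u=0$ is $a_i/a_j-1$. For $\mathcal E$ it equals $a_i/a_j-1-\ln(a_i/a_j)$.

When $\sigma_{m-1}>1$, let $J$ be the least $j$ with $\sigma_j>1$, and define
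$$\kappa_i=\max_{j<i}\frac{\gamma_j}{K_{ij}},\qquad \kappa=\sum_{i>J}\kappa_i,\qquad \kappa'=\sum_{i>J}\Big(\frac1{a_J}-\frac1{a_i}\Big)b_i\kappa_i .$$

### A Learning Algorithm

Fix $\beta\in\{1,2\}$ and let $f(n)=\beta\ln(n+3)+2\ln\ln(n+3)$. Define
$$T_i(n)=\frac1n\sum_{r\le n}X_{i,r},\qquad L_i(n,x)=\ln\int_0^1\prod_{r\le n}g_u(X_{i,r}/x)\,du .$$
The statistic $L_i(n,x)$ is nonincreasing in $x$ and measures the evidence that $a_i>x$. At a decision, let the *count* $n_i$ be the number of completed class $i$ services, and write $T_i=T_i(n_i)$.

**Step 1.** If a waiting class has count zero, serve it and go to Step 5.

**Step 2.** The *leader* $\ell$ is the waiting class with the smallest $T_\ell$.

**Step 3.** A waiting class $i$ is a *challenger* if $n_i<n_\ell$ and $L_i(n_i,T_\ell)<f(n_\ell)$.

**Step 4.** If there is no challenger, serve the leader. Otherwise select the challenger $i$ of smallest count. Serve it with probability $1/n_i$, and serve the leader with the remaining probability.

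**Step 5.** Update the statistics when the service ends.

Ties are broken in any fixed way. For $\mathcal E$ the algorithm needs only the counts and sample means, which the threshold of [1] also uses.

The statistical ingredients are borrowed. Comparing challengers with a leader follows [12], [13]. The statistic $L_i$ is a mixture martingale in the manner of [14], [15]. For $\mathcal G$, $K_{ij}$ is the dual form of the minimal divergence in [12].

With the statistics available after $k$ services, consider the probability of a correct choice for each possible nonempty set of waiting classes. Let $p(k)$ be the least of these probabilities. For two classes it plays the role of $p_1(k)$ in [1].

**Theorem 1.** Assume (A1) and (A2), and let $\beta\in\{1,2\}$.

(a) At every load, the algorithm satisfies $\operatorname{Prob}[\lim_{k\to\infty}p(k)=1]=1$.

(b) If $\sigma_{m-1}\le1$, it satisfies $EM(\infty)<\infty$.

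(c) If $\sigma_{m-1}>1$, it satisfies $\limsup EM(t)/\ln t\le\beta\kappa$. In this case every consistent rule satisfies $\liminf EM(t)/\ln t\ge\kappa$.

**Theorem 2.** Assume (A1) and (A2).

(a) If $\sigma_{m-1}<1$, the algorithm with $\beta=2$ has $R(t)=O(1)$.

(b) If $\sigma_{m-1}=1$, the algorithm with $\beta=2$ has $R(t)=O(\sqrt t\ln^2t)$. Every consistent rule has $\liminf R(t)/(\sqrt t\ln^2t)>0$.

(c) If $\sigma_{m-1}>1$, the algorithm has $R(t)=O(t\ln t)$ with $\beta=2$ and $R(t)\sim\kappa't\ln t$ with $\beta=1$. Every consistent rule has $\liminf R(t)/(t\ln t)\ge\kappa'$.

In particular the algorithm is consistent. Consider the system of [1], with service rates $\mu_1>\mu_2$ and unit costs. If $\lambda_1\le\mu_1$, the algorithm makes finitely many errors, whatever $\lambda_2$ may be. If $\lambda_1>\mu_1$, the optimal constants are
$$\kappa=\frac1{x-1-\ln x},\qquad\kappa'=(x-1)\kappa,\qquad x=\mu_1/\mu_2 .$$

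## 3. PROOF OF THE MAIN RESULTS

Lemmas 1 and 2 concern the algorithm. Lemmas 3 to 5 concern the queue under an arbitrary rule. Lemma 6 supplies the lower bounds.

Constants $C$ do not depend on $t$ and may change from line to line. We use Ville's inequality: a nonnegative supermartingale started at 1 ever reaches $x$ with probability at most $1/x$.

Fix $\delta\in(0,1/8)$. Let $\varepsilon>0$ be less than half the smallest gap between indices. Let $\tau\ge1$ be the least integer such that, for all $n\ge\tau$, all $i$ and all $j<i$,
$$|T_i(n)-a_i|\le\varepsilon,\qquad L_i(n,a_j+\varepsilon)\ge(1-\delta)K_{ij}\,n. \tag{1}$$
Let $\nu\ge1$ be the least integer with $f(\nu)>L_i(n,a_i)$ for all $i$ and all $1\le n<\tau$.

**Lemma 1.** For small enough $\varepsilon$, $\tau$ has an exponential tail and $E\nu^\beta<\infty$.

*Proof.* For each pair $j<i$, continuity gives $0<u<u'<1$ such that, for small $\varepsilon$,
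$$E\ln g_v\big(X_{i,1}/(a_j+\varepsilon)\big)>(1-\delta/2)K_{ij}\qquad(v=u,u').$$
Since $\ln g_v$ is concave in $v$,
$$L_i(n,a_j+\varepsilon)\ge\ln(u'-u)+\min_{v\in\{u,u'\}}\sum_{r\le n}\ln g_v\big(X_{i,r}/(a_j+\varepsilon)\big).$$
The summands are bounded below and the $X_{i,r}$ have exponential moments. By Chernoff's bound, (1) fails at $n$ with probability exponentially small in $n$. A union bound gives the tail of $\tau$.

Next, $Eg_u(X_{i,1}/a_i)=1$, so $\exp L_i(n,a_i)$ is a martingale started at 1. Hence $P(\nu>n)\le me^{-f(n)}$, and $\sum_nn^{\beta-1}e^{-f(n)}<\infty$. ∎

Realise Step 4 with a separate sequence of coins for each class $i$ and count $n$. Let $G_{i,n}$ be the position of the first success in that sequence. It is geometric with mean $n$, and is independent of arrivals and service times. Put
$$\Xi=m\max(\tau,\nu)+\sum_i\sum_{1\le n<\tau}G_{i,n}.$$
The norms $\|G_{i,n}1_{\{\tau>n\}}\|_2\le CnP(\tau>n)^{1/2}$ are summable, so $E\Xi^\beta<\infty$.

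Call a decision *exceptional* if the served class has count below $\max(\tau,\nu)$, or if the selected challenger has count below $\tau$. There are at most $\Xi$ such decisions. Call every other error a *probe*.

**Lemma 2.** At a probe of class $i$, there is $j<i$ with $n_i<f(n_j)/[(1-\delta)K_{ij}]$. Consequently
$$M_i(t)\le\Xi+\max_{j<i}\frac{f(n_j(t))}{(1-\delta)K_{ij}}\qquad(i\ge2). \tag{2}$$

*Proof.* At a probe, $n_i\ge\max(\tau,\nu)$ and some class $j<i$ waits. Suppose that $i$ is the leader. Then $T_j\ge T_i>a_j+\varepsilon$, so $n_j<\tau\le n_i$. Moreover
$$L_j(n_j,T_i)\le L_j(n_j,a_j)<f(n_i).$$
Thus $j$ is a challenger of count below $\tau$, and the decision is exceptional. This is a contradiction.

So $i$ is a challenger, and $n_\ell>n_i\ge\tau$. Now $T_\ell\le T_i$ forces $\ell<i$, and
$$(1-\delta)K_{i\ell}\,n_i\le L_i(n_i,a_\ell+\varepsilon)\le L_i(n_i,T_\ell)<f(n_\ell).$$
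Distinct probes of a class have distinct positive counts, which gives (2). ∎

We now consider an arbitrary rule, with the following notation.

- $A_j(t)$ is the work of classes $1,\dots,j$ that has arrived by $t$, and $W_j(t)$ is the part of it still unfinished.
- $Y_j(t)$ is the time in $[0,t]$ not spent on those classes. Thus $W_j(t)=A_j(t)-t+Y_j(t)$.
- $D_i=Y_{i-1}-Y_i$ is the time spent on class $i$.
- $I_j(t)=\sup_{s\le t}(s-A_j(s))$, with $I_0(t)=t$. This does not depend on the rule.
- $N(t)$ is the number of arrivals by $t$, and $U(t)$ is their longest service requirement.
- $V(t)$ is the total service requirement of the erroneous starts in $[0,t]$.

Since $W_j\ge0$ and $Y_j$ is nondecreasing, $Y_j\ge I_j$, with equality whenever $W_j=0$. While $W_j>0$ the server does not idle, and every start of a class $i>j$ is an error. At most one such service is already in progress when $W_j$ leaves zero. Therefore $Y_m=I_m$, and
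$$0\le Y_j-I_j\le V+U,\qquad D_i\ge I_{i-1}-I_i-V-U. \tag{3}$$

A union bound gives $P(U(t)>x)\le Cte^{-x/C}$. Thus $U(t)$, like $f(N(t))$, is $O(\ln t)$ in every $L^q$ with $q<\infty$.

For each $\eta>0$ there is a variable $H\ge0$ with an exponential tail such that, for all $t,n,i,j$,
$$|A_j(t)-\sigma_jt|\le\eta t+H,\qquad\sum_{r\le n}S_{i,r}\le Cn+H,\qquad V(t)\le CM(t)+H. \tag{4}$$
Each bound is Ville's inequality for an exponential supermartingale. For the last one, use $\exp\big(z\sum(S-C)\big)$, with the sum over erroneous starts, $C>\max b_i$ and $z>0$ small. This is a supermartingale because a job is chosen before its service time is seen.

The first bound gives $|I_j(t)-(1-\sigma_j)^+t|\le\eta t+H$. Fixing $\eta$ small enough, we obtain
$$I_{i-1}(t)-I_i(t)\ge\eta t-2H\ \text{ if }\gamma_i=1,\qquad I_j(t)\le H\ \text{ if }\sigma_j>1. \tag{5}$$

**Lemma 3.** Let $1\le j<m$, $\gamma=\gamma_{j+1}$ and $h_j(w,x)=\int_0^xP(I_j(v)\le w)\,dv$.

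(a) For $x\ge1$ and $w\ge0$, we have $h_j(w,x)\le Cwx^{1-\gamma}$ and $P(I_j(x)\le w)\le Cwx^{-\gamma}$.

(b) If $\sigma_j=1$ and $\alpha>0$, then $P(I_j(t)\le\alpha\ln t)\ge C^{-1}t^{-1/2}\ln t$ for large $t$.

(c) Under any rule, the expected number of correct class $i$ starts in $[0,t]$ is $O(t^{\gamma_i})$.

*Proof.* The process $t-A_j(t)$ is a Lévy process without positive jumps. Its Laplace exponent is $\psi(z)=z-\sum_{i\le j}\lambda_i(1-Ee^{-zS_{i,1}})$. By [16, Chapter VII, Theorem 1], its first passage times $\theta_w$ above levels $w$ form a possibly killed subordinator, with
$$Ee^{-q\theta_w}=e^{-w\Phi(q)},$$
where $\Phi(q)$ is the largest root of $\psi=q$. We have $\psi'(0)=1-\sigma_j$ and $0<\psi''(0)<\infty$. Hence $\Phi(q)/q^\gamma$ has a finite positive limit as $q\downarrow0$.

(a) We have
$$h_j(w,x)=E\min(\theta_w,x)\le2xE(1-e^{-\theta_w/x})\le2xw\,\Phi(1/x).$$
Also $xP(I_j(x)\le w)\le h_j(w,x)$.

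(b) Here $1-Ee^{-q\theta_1}$ is asymptotic to a positive multiple of $\sqrt q$. By Karamata's Tauberian theorem [17, XIII.5], $P(\theta_1>t)$ is asymptotic to a positive multiple of $t^{-1/2}$. Finally, $\theta_w$ dominates the maximum of $\lfloor w\rfloor$ independent copies of $\theta_1$.

(c) The case $\gamma_i=1$ is trivial. Otherwise, note that $W_{i-1}=0$ at a correct start of class $i$. Then $I_{i-1}$ grows at unit rate until the service ends, a job of a better class arrives, or one time unit passes. These intervals are disjoint, and their conditional mean length is a positive constant. The expected number of starts is therefore at most $CEI_{i-1}(t+1)$. This is $O(\sqrt t)$ by Doob's inequality if $\gamma_i=\frac12$, and $O(1)$ by (5) if $\gamma_i=0$. ∎

By (5) and Lemma 3(a), whenever $0<y<\gamma_i$,
$$P\big(I_{i-1}(t)-I_i(t)\le t^{\gamma_i-y}\big)=O(t^{-y}). \tag{6}$$

The next lemma couples a rule with the classical rule even if the system never empties again.

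**Lemma 4.** Under any rule, $D_m\ge D_m^*$ at all times. If the rule correctly starts a class $m$ job at time $s$, then the classical rule starts the same job at $s$, and the two systems hold the same jobs.

*Proof.* The total work $W_m$ is the same under all rules, and hence so is $W_{m-1}-D_m$. Suppose one rule correctly starts job $r$ of class $m$ at time $s$, and a second rule has not started it by time $s$. The first has $W_{m-1}(s)=0$, and the second has no larger a value of $D_m(s)$. So the second also has $W_{m-1}(s)=0$ and the same $D_m(s)$. Its server is then free and only class $m$ waits. It must start job $r$ at $s$, a contradiction.

All classical starts are correct. Hence every rule starts each class $m$ job no later than the classical rule, and $D_m\ge D_m^*$. If the rule's own start is correct, the argument applies in both directions, and both systems have $W_{m-1}(s)=0$. ∎

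Let $e_i(s)$ be the remaining service time of the class $i$ job in service, or zero if there is none. The start time of a job is independent of its own service time, so $b_iEn_i(s)=E[D_i(s)+e_i(s)]$. Also $Q_i-Q_i^*=n_i^*-n_i$. With $\Delta_j=1/a_j-1/a_{j+1}>0$, summation by parts gives
$$R(t)=\int_0^tEZ(s)\,ds,\qquad Z=\sum_{j=1}^{m-1}\Delta_j(Y_j-Y_j^*)+\sum_i\frac{e_i^*-e_i}{a_i}. \tag{7}$$
Put $R_j(t)=E\int_0^t(Y_j-Y_j^*)\,ds$ and $d(t)=EM(t)+\ln t$.

**Lemma 5.** Under any rule:

(a) $R(t)=\sum_{j<m}\Delta_jR_j(t)+O(d(t))$.

(b) $R_j(t)\ge-O(d(t))$ if $\sigma_j<1$, and $R_j(t)\ge-O(t)$ if $\sigma_j=1$.

(c) If $\sigma_j\le1$, then $R_j(t)\le O(t)+CE\int_{[0,t]}\min\{t,(1+W_j(s))\sqrt t\}\,dM(s)$.

(d) If $\sigma_j>1$, then $R_j(t)=\sum_{i>j}b_i\int_0^tEM_i(s)\,ds+O(t)$.

*Proof.* By (3), (4) and $e_i\le U$, we have $|En_i(s)-En_i^*(s)|=O(d(t))$ uniformly for $s\le t$. Let $\varphi$ be bounded, continuous and nondecreasing, with $\varphi(0)=0$. Then
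$$E\int_{[0,t]}\varphi(t-s)\,d(n_i-n_i^*)(s)=\int_0^tE(n_i-n_i^*)(t-x)\,d\varphi(x)=O(d(t)). \tag{8}$$
For $\varphi(x)=E\int_0^x(S_{i,1}-u)^+du$, the left side is $E\int_0^t(e_i-e_i^*)\,ds$. This proves (a).

For (b) and (c), start from
$$Y_j(v)-I_j(v)=\int_0^v1\{Y_j(s)\ge I_j(v)\}\,dY_j(s).$$
Since $I_j(s)\le Y_j(s)$, the event in the indicator is
$$\sup_{s\le u\le v}\big[u-s-A_j(u)+A_j(s)\big]\le W_j(s).$$
Work arriving after $s$ is independent of the state at $s$. Therefore
$$E\int_0^t(Y_j-I_j)\,dv=E\int_0^th_j(W_j(s),t-s)\,dY_j(s).$$
Idle periods contribute nothing, as $h_j(0,\cdot)=0$. Splitting the rest into services gives
$$E\int_0^t(Y_j-I_j)\,dv=\sum_{i>j}E\int_{[0,t]}\varphi_{ij}(W_j(s),t-s)\,dn_i(s), \tag{9}$$
where
$$\varphi_{ij}(w,x)=E\int_0^{S_{i,1}}h_j\big(w+A_j(u),(x-u)^+\big)\,du .$$
This function is nondecreasing in both arguments. By Lemma 3(a), for $x\ge1$,
$$\varphi_{ij}(w,x)\le C\min\{x,(1+w)x^{1-\gamma_{j+1}}\}.$$

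The correct starts in (9) have $W_j=0$, and their expected number is $O(t^{\gamma_{j+1}})$. They contribute $O(t)$ in total. Since $Y_j^*\ge I_j$, this proves (c). Applied to the classical rule, it gives $E\int_0^t(Y_j^*-I_j)\,dv=O(t)$, so $R_j\ge-O(t)$.

If $\sigma_j<1$, then $\varphi_{ij}(0,\cdot)$ is bounded. Replace $W_j(s)$ by $0$ in (9). This can only lower the right side, and leaves it unchanged for the classical rule. Now (8) completes (b).

For (d), note that $Y_j-Y_j^*=\sum_{i>j}(D_i-D_i^*)$. For these classes, Lemma 3(c) gives $ED_i^*=O(1)$ and $En_i=EM_i+O(1)$. Finally, $E\int_0^te_i\,ds\le CEN(t)=O(t)$. ∎

The last lemma adapts the change of measure of [10], [11]. The alternative law for $\mathcal G$ comes from the duality in [12].

**Lemma 6.** Let the rule be consistent, and let $j<i$ and $\delta>0$. Let $M'(t)$ count the starts in $[0,t]$ of classes $\ell\ge j$, $\ell\ne i$, made while class $i$ waits. There are events $\Omega_r$, determined by $S_{i,1},\dots,S_{i,r}$, with $P(\Omega_r)\to1$, such that for all large $t$, all $r$ and all $x>0$,
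$$P\big(\Omega_r,\ n_i(t)\le r,\ M'(t)\ge x\big)\le e^{r(K_{ij}+\delta)}\,t^\delta/x .$$

*Proof.* Let $F$ be the law of $\xi=X_{i,1}/a_j$. We construct a law $F'$ in the family that has mean below 1, creates no tie of indices, and satisfies $E\ln(dF/dF')(\xi)<K_{ij}+\delta$. For $\mathcal E$, take an exponential law with mean slightly below 1.

For $\mathcal G$, the concave function $E\ln g_u(\xi)$ has derivative $E[(\xi-1)/g_u(\xi)]$. If this vanishes at some $u\in(0,1)$, put $\omega(z)=1/g_u(z)$. Otherwise put $\omega(z)=1/z$. In that case monotone convergence gives $E(1/\xi)\le1$, and then dominated convergence gives $K_{ij}=E\ln\xi$. In both cases
$$E\omega(\xi)\le1,\qquad E\xi\omega(\xi)=1,\qquad-E\ln\omega(\xi)=K_{ij}.$$
Let $F'$ be $(1-y)\omega(z)F(dz)$, with the remaining mass placed at a point of $(0,y)$ chosen to avoid ties. Its mean is below 1, and $dF/dF'\le1/[(1-y)\omega]$. It lies in $\mathcal G$ because $\omega\le1$ on $[1,\infty)$. A small $y>0$ therefore suffices.

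Let $\Omega_r$ be the event that the likelihood ratio of the first $r$ class $i$ services is at most $e^{r(K_{ij}+\delta)}$. Then $P(\Omega_r)\to1$ by the law of large numbers.

The event $\{n_i(t)\le r,\ M'(t)\ge x\}$ does not depend on later class $i$ service times. So the probability in the lemma is at most $e^{r(K_{ij}+\delta)}P'(M'(t)\ge x)$, where $P'$ refers to the altered system. In that system every start counted by $M'$ is an error. Consistency and Markov's inequality finish the proof. ∎

### Proof of Theorem 1

*(a)* Suppose that the set $\mathcal S$ of classes served only finitely often is nonempty. From some decision on, all its members wait, none is served, and all other classes have larger counts. Step 1 is no longer used, so all counts are positive.

A leader in $\mathcal S$ could be challenged only from within $\mathcal S$, so the leader lies outside $\mathcal S$. For every $\ell\notin\mathcal S$ we have $T_\ell\to a_\ell>0$ and $f(n_\ell)\to\infty$. Eventually, then, every member of $\mathcal S$ is a challenger at every decision, and the selected challenger lies in $\mathcal S$. This contradicts the finiteness of the $G_{i,n}$.

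Thus all counts tend to infinity almost surely. Once they all exceed $\tau$, the sample means are correctly ordered and $p(k)\ge1-1/\min_in_i\to1$.

*(b)* Put $\Lambda(t)=\Xi+\Lambda_1(t)$, where $\Lambda_1(t)=H+U(t)+f(N(t))$. By (2) and (4),
$$M(t)+V(t)+U(t)\le C\Lambda(t),\qquad\|\Lambda(t)\|_\beta=O(\ln t). \tag{10}$$
Let $\gamma_i>0$. If a probe of class $i$ occurs in $(t,2t]$, Lemma 2 and (4) give $D_i(t)\le C\Lambda(2t)$. By (3), $I_{i-1}(t)-I_i(t)\le C\Lambda(2t)$. Compare both sides with $t^{1/4}$, using (6) and Markov's inequality. The event has probability $O(t^{-1/5})$.

There are at most $Cf(N(2t))$ probes by time $2t$. By Cauchy–Schwarz, the expected number of class $i$ probes in $(t,2t]$ is $O(t^{-1/10}\ln t)$. Summing over $t=2^k$ gives $EM_i(\infty)<\infty$. When $\sigma_{m-1}\le1$, every class has $\gamma_i>0$, which proves (b).

*(c), upper bound.* By the preceding argument, only the classes $i>J$ matter. We have
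$$f(n_j(t))\le(\beta+\delta)\big[\gamma_j\ln t+\ln(3+n_j(t)t^{-\gamma_j})\big]+C.$$
By Lemma 3(c) and (10), $En_j(t)=O(t^{\gamma_j}+\ln t)$. By Jensen's inequality, the second logarithm has expectation $O(\ln\ln t)$. Insert this in (2), and let $t\to\infty$ and then $\delta\to0$:
$$\limsup EM_i(t)/\ln t\le\beta\kappa_i. \tag{11}$$

*(c), lower bound.* Take a consistent rule, a class $i>J$, and $j<i$ with $\gamma_j>0$. Put
$$r=\Big\lfloor\frac{(\gamma_j-4\delta)\ln t}{K_{ij}+\delta}\Big\rfloor,\qquad x=t^{\gamma_j-2\delta}.$$
With probability tending to one, all of the following hold:

- $I_{j-1}(t)-I_j(t)>t^{\gamma_j-\delta}$, by (6);
- $V(t)\le t^\delta$, by consistency and (4);
- $U(t)\le\ln^2t$ and $N(\ln^2t)\le\ln^3t$;
- job $r+1$ of class $i$ arrives by time $\ln^2t$.

On this event, (3) gives $n_j(t)\ge D_j(t)/U(t)\ge2x$ for large $t$. If also $n_i(t)\le r$, class $i$ waits throughout $[\ln^2t,t]$, so $M'(t)\ge x$. Lemma 6 now yields $P(n_i(t)\le r)\le t^{-\delta}+o(1)$.

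By Lemma 3(c), $EM_i=En_i-O(1)$. Letting $\delta\to0$ and maximising over $j$, we get
$$\liminf EM_i(t)/\ln t\ge\kappa_i. \tag{12}$$
Summing (11) and (12) over $i>J$ proves (c). ∎

### Proof of Theorem 2

For the algorithm, (3), (7) and (10) give $|Z(t)|\le C\Lambda(t)$. Hence $R(t)=O(t\ln t)$ at every load.

*Coupling when $\sigma_{m-1}\le1$.* At an error at time $s\le t$, exceptional or not, some class $i$ has count at most $C\Lambda(t)$. By (4), $D_i(s)\le C\Lambda(t)$. If $i<m$, then $\gamma_i=1$, and (3) and (5) give $s\le C\Lambda(t)$. Since $D_m(s)\le s$, in every case
$$D_m(s)\le C_1\Lambda(t)$$
for a fixed constant $C_1$.

Suppose $D_m(t)>(C_1+1)\Lambda(t)$. The last class $m$ start $s_0\le t$ has $D_m(s_0)\ge D_m(t)-U(t)>C_1\Lambda(t)$. So there is no error in $[s_0,t]$. By Lemma 4 the two systems agree on that interval, and $Z(t)=0$. With (3), this gives
$$|Z(t)|\le C\Lambda(t)\,1\{I_{m-1}(t)-I_m(t)\le C\Lambda(t)\}. \tag{13}$$

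*(a)* By (5), the event in (13) forces $t\le C\Lambda(t)$. Hence
$$|Z(t)|\le C\,\Xi\,1\{t\le C\Xi\}+C\Lambda_1(t)^3/t^2.$$
With $\beta=2$ we have $E\Xi^2<\infty$. Also $E\Lambda_1(t)^3=O(\ln^3t)$. So $E|Z(t)|$ is integrable on $[2,\infty)$, and it is bounded on $[0,2]$.

*(b), upper bound.* We must separate $\Xi$ from $I_{m-1}(t)$. Let $r=\lceil C_2\ln t\rceil$. For large $C_2$, the event $B=\{\tau\le r,\ \Lambda_1(t)\le r\}$ has probability $1-O(t^{-2})$.

Define $\Xi_r$ in the same way as $\Xi$, but require (1) only for $n\le r$ when defining $\tau$. Then $\Xi_r\le\Xi$, with equality on $B$. It depends only on the coins and the first $r$ service times of each class.

Let $\tilde I$ be $I_{m-1}(t)$ recomputed with those service times replaced by independent copies. Then $\tilde I$ is independent of $\Xi_r$ and has the law of $I_{m-1}(t)$. By (4),
$$\tilde I\le I_{m-1}(t)+m(Cr+H).$$
Since $I_m\le H$, on $B$ the event in (13) implies $\tilde I\le C(\Xi_r+r)$. Apply Lemma 3(a) conditionally on $\Xi_r$, and use Cauchy–Schwarz off $B$:
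$$E|Z(t)|\le Ct^{-1/2}E(\Xi_r+r)^2+Ct^{-1}\|\Lambda(t)\|_2=O(t^{-1/2}\ln^2t).$$
Integration gives the bound.

*(b), lower bound.* Take a consistent rule. Apply Lemma 6 with $i=m$, $j=1$, $\delta=1/10$ and $x=t^{9/10}$, and with $2r$ in place of $r$, where
$$r=\Big\lfloor\frac{\ln t}{10(K_{m1}+\delta)}\Big\rfloor .$$
Outside an event of probability $O(1/t)$, we have $U(t)\le\ln^2t$, and job $2r+1$ of class $m$ arrives by time $t/2$. If also $n_m(t)\le2r$, then class $m$ waits and the server works throughout $[t/2,t]$. In that case $M'(t)\ge t/(2\ln^2t)-2r-1\ge x$ for large $t$. Therefore
$$P(\Omega_{2r},\ n_m(t)\le2r)=O(t^{-3/5}). \tag{14}$$

Let $B'$ be the event that $\Omega_{2r}$ holds and
$$\sum_{n=1}^rS_{m,n}>\frac{b_mr}2,\qquad\sum_{n=r+1}^{2r}S_{m,n}>\frac{b_mr}2,\qquad I_{m-1}(t)\le\frac{b_mr}2 .$$
The last condition is independent of the others, whose joint probability tends to one. By Lemma 3(b), $P(B')\ge C^{-1}t^{-1/2}\ln t$.

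At a classical start of class $m$ we have $D_m^*\le Y_{m-1}^*=I_{m-1}$. So on $B'$ the classical rule has not started job $r+1$ by time $t$. On $B'\cap\{n_m(t)>2r\}$ it follows that $D_m(t)-D_m^*(t)\ge b_mr/2$. Elsewhere the difference is nonnegative, by Lemma 4. Using (14), for large $t$,
$$E[D_m(t)-D_m^*(t)]\ge C^{-1}t^{-1/2}\ln^2t .$$
Since $Y_{m-1}-Y_{m-1}^*=D_m-D_m^*$, we get $R_{m-1}(t)\ge C^{-1}\sqrt t\ln^2t$. Every $j<m-1$ has $\sigma_j<1$, and consistency gives $d(t)=o(\sqrt t)$. Parts (a) and (b) of Lemma 5 complete the proof of (b).

*(c)* We have $\sum_{j=J}^{i-1}\Delta_j=1/a_J-1/a_i$. Parts (a) and (d) of Lemma 5 give, for any consistent rule,
$$R(t)=\sum_{i>J}\Big(\frac1{a_J}-\frac1{a_i}\Big)b_i\int_0^tEM_i(s)\,ds+\sum_{j<J}\Delta_jR_j(t)+O(t).$$
The lower bound follows from (12) and Lemma 5(b).

For the algorithm with $\beta=1$, (11) and (12) give $EM_i(t)\sim\kappa_i\ln t$ for $i>J$. It remains to show $R_j(t)\le o(t\ln t)$ for $j<J$. We use Lemma 5(c), splitting the errors at time $t_1=t^{1-\delta}$.

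The expected number of errors in $(t_1,t]$ is $(\delta\kappa+o(1))\ln t$. They contribute at most $C(\delta\kappa+o(1))\,t\ln t$, with $C$ independent of $\delta$.

For the earlier errors, (3), (10) and $\sigma_j\le1$ give
$$\overline W:=\sup_{s\le t_1}W_j(s)\le2\sup_{s\le t_1}|A_j(s)-\sigma_js|+C\Lambda(t).$$
By Doob's inequality and (10), $\overline W/\sqrt t\to0$ in probability. Since $M(t)\le C\Xi+Cf(N(t))$, these errors contribute at most
$$Ct\Big(E\Xi+\|f(N(t))\|_2\,\big\|\min\{1,(1+\overline W)/\sqrt t\}\big\|_2\Big)=o(t\ln t).$$
Letting $\delta\to0$ proves (c). ∎

## 4. DISCUSSION

**1. The challengers are needed.** Without them the algorithm is the empirical $c\mu$ rule studied in [6]. Take two exponential classes with unit costs and $\lambda_1b_1<1<\lambda_2b_2$. For large $x$, the following occur together with positive probability:

- the first job is of class 1 and lasts longer than $x$;
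- class 2 is waiting when it ends, and never empties afterwards;
- $\sup_nT_2(n)<x$.

Class 1 is then never served again. In the same system our algorithm with $\beta=2$ has bounded regret.

**2. No rule has the advantages of both values of $\beta$.** Take two exponential classes with unit costs and $\lambda_2b_1<1<\lambda_1b_1$. Suppose a rule has bounded regret in every two-class exponential system whose better class has load below one. We claim that in the present system it has $\liminf EM(t)/\ln t\ge2\kappa$.

Lower $b_2$ to just below $b_1$, which produces a system of that kind. With exponential service and unit costs, $\sum_iEe_i/a_i$ is the probability that the server is busy, which does not depend on the rule. So the last sum in (7) has mean zero. The remaining term is nonnegative by Lemma 4.

Let $r=O(\ln t)$. On $\{n_2(t)\le r\}$, (3) and (5) show that this term is at least $t/C$ throughout $[t/2,t]$, unless $H$ or $U(t)$ exceeds $\ln^2t$. Bounded regret thus forces $P'(n_2(t)\le r)=O(t^{-2})$. The change of measure in Lemma 6 then gives $P(n_2(t)\le r)\to0$ for $r=\lfloor(2-\delta)\ln t/(K_{21}+\delta)\rfloor$. With Lemma 3(c), this proves the claim.

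Hence $\beta=2$ makes asymptotically the fewest errors in these systems among all such rules. A related trade-off for the tails of bandit regret appears in [18].

**3. The form of the constants.** A starved class $i>J$ must be distinguished from the last class that still receives service, as in bandits with multiple plays [19]. If $\sigma_{J-1}=1$, that class receives service of order only $\sqrt t$. This accounts for the weight $\frac12$ in $\kappa_i$.

**4. Limits of the results.** The asymptotics are for a fixed system and are not uniform near ties or near $\sigma_{m-1}=1$. The constant in Theorem 2(b) is not determined. For stable systems, [6] also proves geometric decay of the expected queue length difference, which we do not claim for this algorithm.

## REFERENCES

[1] M. R. Meybodi and S. Lakshmivarahan. "A Learning Approach to Priority Assignment in a Two Class M/M/1 Queueing System with Unknown Parameters." 1983.

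[2] V. I. Varshavskii, M. V. Meleshina and M. L. Tsetlin. "Priority Organization in Queueing Systems Using a Model of Collective Behavior." *Problems of Information Transmission* 4, 1968.

[3] D. R. Cox and W. L. Smith. *Queues.* Methuen, 1961.

[4] D. Lamberton, G. Pagès and P. Tarrès. "When Can the Two-Armed Bandit Algorithm Be Trusted?" *Ann. Appl. Probab.* 14, 2004.

[5] P. Tarrès and P. Vandekerkhove. "On Ergodic Two-Armed Bandits." *Ann. Appl. Probab.* 22, 2012.

[6] S. Krishnasamy, A. Arapostathis, R. Johari and S. Shakkottai. "On Learning the cμ Rule in Single and Parallel Server Networks." arXiv:1802.06723.

[7] Y. Zhong, J. R. Birge and A. R. Ward. "Learning to Schedule in Multiclass Many-Server Queues with Abandonment." *Operations Research*, 2024, doi:10.1287/opre.2022.0197.

[8] D. Lee and M. Vojnovic. "Scheduling Jobs with Stochastic Holding Costs." arXiv:2105.13655.

[9] R. Degenne, E. Garcelon and V. Perchet. "Bandits with Side Observations: Bounded vs. Logarithmic Regret." arXiv:1807.03558.

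[10] T. L. Lai and H. Robbins. "Asymptotically Efficient Adaptive Allocation Rules." *Adv. Appl. Math.* 6, 1985.

[11] A. N. Burnetas and M. N. Katehakis. "Optimal Adaptive Policies for Sequential Allocation Problems." *Adv. Appl. Math.* 17, 1996.

[12] J. Honda and A. Takemura. "Non-Asymptotic Analysis of a New Bandit Algorithm for Semi-Bounded Rewards." *J. Mach. Learn. Res.* 16, 2015.

[13] H. P. Chan. "The Multi-Armed Bandit Problem: An Efficient Nonparametric Solution." *Ann. Statist.* 48, 2020.

[14] H. Robbins. "Statistical Methods Related to the Law of the Iterated Logarithm." *Ann. Math. Statist.* 41, 1970.

[15] T. M. Cover. "Universal Portfolios." *Mathematical Finance* 1, 1991.

[16] J. Bertoin. *Lévy Processes.* Cambridge University Press, 1996.

[17] W. Feller. *An Introduction to Probability Theory and Its Applications*, Volume II, second edition. Wiley, 1971.

[18] L. Fan and P. W. Glynn. "The Fragility of Optimized Bandit Algorithms." arXiv:2109.13595.

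[19] V. Anantharam, P. Varaiya and J. Walrand. "Asymptotically Efficient Allocation Rules for the Multiarmed Bandit Problem with Multiple Plays, Part I." *IEEE Trans. Automat. Control* 32, 1987.
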